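\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ori}{\operatorname{or}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\title{Topological Linear System Identification at the\\ Optimal Distribution-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topological class of a stable invertible linear system is determined by the sign of the determinant of its system matrix $\theta$. We find the best exponential rate at which this class can be learned from one trajectory when the noise distribution is unknown. Using an entropy comparison of Brascamp--Lieb type, we construct a classifier whose error probability after $T$ steps is at most $(1+m_\theta(0)^2)^{-T/2}e^{o(T)}$, where $m_\theta$ is the minimal polynomial of $\theta$. This holds for every noise density with a finite moment of some positive order. For every $\theta$, no consistent classifier can guarantee a larger noise-independent rate. The same classifier also attains the optimal rate of each individual Gaussian system. In contrast, the worst-case rate of least squares is zero, even over sub-Gaussian noise.
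\end{abstract}

\section{Introduction}
Let $x=(x_0,\dots,x_T)$ be a trajectory in $\R^n$ of the linear system
\begin{equation}\label{eq:sys}
x_t=\theta x_{t-1}+w_t,\qquad t\ge1,
\end{equation}
where $\theta$ is an unknown stable invertible matrix and the disturbances $w_t$ are i.i.d.\ with an unknown law. We want to infer $\theta$ up to topological equivalence, which amounts to inferring its orientation $\ori(\theta)=\operatorname{sign}\det\theta$.

Jongeneel, Sutter and Kuhn~\cite{JSK} posed this problem. They start from the least squares estimator
\begin{equation*}
\widehat\theta_T=\Big(\sum_{t=1}^Tx_tx_{t-1}^\tp\Big)\Big(\sum_{t=1}^Tx_{t-1}x_{t-1}^\tp\Big)^{-1}
\end{equation*}
and apply the reverse $I$-projection $\mathcal P$ of~\cite{JSK2}, which maps an invertible matrix to a stable one of the same orientation. They assume that the trajectory is stationary and that the noise is centered and sub-Gaussian, with a positive density and covariance $\Sigma\succ0$. Their main result~\cite[Theorem~III.1]{JSK} is that
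\begin{equation}\label{eq:old}
\limsup_{T\to\infty}\frac1{a_T}\log\PP\big(\mathcal P(\widehat\theta_T)\not\sim\theta\big)\le-r,
\qquad r=\tfrac12\lambda_{\min}\big(\Sigma^{-1/2}S_\theta\Sigma^{-1/2}-I_n\big),
\end{equation}
whenever $a_T\to\infty$ and $a_T/T\to0$. Here $S_\theta$ is the stationary state covariance and $\sim$ is topological equivalence. This leaves open what the best rate at speed $T$ is, and whether light tails are needed to reach it.

\textbf{Related work.}
Finite-sample bounds for least squares~\cite{Sim,SR,JP} give exponential decay in $T$ under sub-Gaussian noise. The resulting rates contain unspecified constants and deteriorate with the sub-Gaussian norm. Exact rates are available under Gaussian noise for scalar autoregressions~\cite{BGR} and for real-valued quadratic functionals of vector autoregressions~\cite{ZS}. Under heavy tails, the single-trajectory bounds of~\cite{YS} need more than two moments and depend polynomially on the inverse failure probability. The robust estimator of~\cite{KM} has logarithmic dependence, but uses four moments and many independent trajectories. None of these works determines the optimal misclassification rate under an unknown noise law.

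We borrow several ideas. Estimation through the compressibility or entropy of residuals appears in~\cite{MZ,WTP}. Weighting each likelihood by its attainable error exponent is the competitive minimax principle of Feder and Merhav~\cite{FM}. That Gaussian noise is least favorable for \emph{local} alternatives is the Chernoff--Savage phenomenon~\cite{CS,Hallin}, and our result can be read as a large deviations counterpart. Our entropy comparison is a shift-invariant form of Gaussian saturation in the Brascamp--Lieb inequality~\cite{Lieb}. Its proof adapts the Fisher information method of~\cite{CC}; see~\cite{ZF,AC} for related comparisons. The converse is Bahadur's change of measure argument~\cite{Bah}.

\textbf{Contributions.}
We construct one classifier $\Psi_T$, which uses no information about $\theta$ or the noise, such that
\begin{equation}\label{eq:Rstar}
\PP\big(\Psi_T\ne\ori(\theta)\big)\le e^{-TR_\star(\theta)+o(T)},\qquad R_\star(\theta)=\tfrac12\log\big(1+m_\theta(0)^2\big),
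\end{equation}
where $m_\theta$ is the monic minimal polynomial of $\theta$. If the eigenvalues of $\theta$ are distinct, then $m_\theta(0)^2=(\det\theta)^2$. The noise needs only a density and a moment of some positive order, so Cauchy noise is covered. We show that $R_\star(\theta)$ is the exact minimax rate over noise laws for every $\theta$, and that $\Psi_T$ is also optimal at every Gaussian system. Finally, we show that least squares has no guarantee of the form~\eqref{eq:Rstar}, and that no consistent method satisfies~\eqref{eq:old} with $a_T=T$.

\textbf{Notation.}
We write $\Theta_+$ and $\Theta_-$ for the real $n\times n$ matrices with spectral radius below $1$ and positive or negative determinant, and $\Theta_\times=\Theta_+\cup\Theta_-$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $h$ is differential entropy, and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. The dimension $n$ is fixed. Constants denoted by $c$ do not depend on $T$ and may change between occurrences.

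\section{Preliminaries}
We fix the model in \S\,\ref{sec:model}, compute the worst Gaussian rate in \S\,\ref{sec:rates}, and compare general random trajectories with Gaussian ones in \S\,\ref{sec:comp}.

\subsection{Topological classes and the noise model}\label{sec:model}
We write $\theta\sim\theta'$ if there is a homeomorphism $\phi$ of $\R^n$ with $\phi(\theta x)=\theta'\phi(x)$ for all $x$.

\begin{lemma}[Topological classes~\cite{KR}; see also {\cite[\S\,II-A]{JSK}}]\label{lem:topo}
For $\theta,\theta'\in\Theta_\times$, we have $\theta\sim\theta'$ if and only if $\ori(\theta)=\ori(\theta')$.
\end{lemma}

\begin{assumption}[System and noise]\label{ass}
The matrix $\theta$ lies in $\Theta_\times$. The disturbances are i.i.d.\ with a density $f$, they are independent of $x_0$, and $\E\|w_1\|^\alpha<\infty$ for some $\alpha>0$.
\end{assumption}

The law of $x_0$ is arbitrary, and $f$ need not be centered, bounded or positive. The \emph{stationary Gaussian system} $(\theta,\Sigma)$ has $f=\varphi_\Sigma$ with $\Sigma\succ0$ and $x_0\sim\mathcal N(0,S_\theta)$, where $S_\theta=\theta S_\theta\theta^\tp+\Sigma$. A \emph{classifier} is a sequence of Borel maps $(\R^n)^{T+1}\to\{\pm1\}$. It is \emph{consistent} if its error probability tends to zero for every stationary Gaussian system with $\theta\in\Theta_\times$.

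\subsection{Gaussian rates}\label{sec:rates}
Let $\mathcal C$ be the open convex set of pairs $C=(S,\Gamma)$ with $\left(\begin{smallmatrix}S&\Gamma^\tp\\ \Gamma&S\end{smallmatrix}\right)\succ0$, and let $(G_0,G_1)$ be centered Gaussian with this covariance. Put $\theta_C=\Gamma S^{-1}$ and $\Sigma_C=S-\Gamma S^{-1}\Gamma^\tp\succ0$. Since $S=\theta_CS\theta_C^\tp+\Sigma_C$, the matrix $\theta_C$ is stable, and $(G_0,G_1)$ are consecutive states of the stationary Gaussian system $(\theta_C,\Sigma_C)$. With
\[
V=\Cov(G_1-\theta G_0)=\Sigma_C+(\theta_C-\theta)S(\theta_C-\theta)^\tp,
\]
the relative entropy per step of this system with respect to $(\theta,\Sigma)$ is
\begin{equation}\label{eq:D}
\begin{aligned}
D(C;\theta,\Sigma)&=-\E\log\varphi_\Sigma(G_1-\theta G_0)-h(G_1|G_0)\\
&=\tfrac12\big(\tr(\Sigma^{-1}V)-n+\log\det\Sigma-\log\det\Sigma_C\big).
\end{aligned}
\end{equation}
Its minimum over $\Sigma$ is attained at $\Sigma=V$ and equals the mutual information between $G_1-\theta G_0$ and $G_0$,
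\[
\mathcal I(C;\theta)=h(G_1-\theta G_0)-h(G_1|G_0).
\]
For $\theta\in\Theta_\times$ we define the Gaussian rate
\begin{equation}\label{eq:R}
R(\theta,\Sigma)=\inf\{D(C;\theta,\Sigma):C\in\mathcal C,\ \det\Gamma\det\theta\le0\}.
\end{equation}
These quantities are invariant under linear changes of state coordinates. In particular, $R(\theta,a\Sigma)=R(\theta,\Sigma)$ for $a>0$.

\begin{lemma}[The worst Gaussian rate]\label{lem:rate}
Let $\theta\in\Theta_\times$.
\begin{enumerate}[(i)]
\item The infimum in~\eqref{eq:R} is unchanged if ``$\le0$'' is replaced by ``$=0$'' or by ``$<0$''.
\item $\displaystyle\inf_{\Sigma\succ0}R(\theta,\Sigma)=\inf\{\mathcal I(C;\theta):\det\Gamma\det\theta\le0\}=R_\star(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D$ is nonnegative and continuous. It is convex in $C$, because $V$ is linear in $C$ and the Schur complement $\Sigma_C$ is matrix concave. It vanishes at $(S_\theta,\theta S_\theta)$, where $\det\Gamma\det\theta>0$. The segment from this point to a feasible $C$ therefore contains a point with $\det\Gamma=0$ and no larger value of $D$. Also, every singular matrix is a limit of matrices of either orientation. This proves (i).

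The first equality in (ii) follows by exchanging infima. By (i), it remains to minimize $\mathcal I$ subject to $\det\Gamma=0$.

For the lower bound, take $u\neq0$ with $u^\tp\Gamma=0$. Let the rows of $P\in\R^{d\times n}$ be a basis of $\operatorname{span}\{u^\tp\theta^k:k\ge0\}$, chosen so that $PSP^\tp=I_d$. Then $P\theta=AP$ for a $d\times d$ matrix $A$. As the span is cyclic, the characteristic polynomial of $A$ divides $m_\theta$. All roots of $m_\theta$ lie in the unit disk, so $|\det A|\ge|m_\theta(0)|$.

The vectors $Y_i=PG_i$ have identity covariance. Their cross-covariance $M=P\Gamma P^\tp$ satisfies $\|M\|<1$, and it is singular because $u^\tp$ lies in the row space of $P$. Put $N=(I_d-MM^\tp)^{1/2}$ and $B=N^{-1}(A-M)$. By data processing, $\mathcal I(C;\theta)$ is at least the mutual information between $Y_1-AY_0$ and $Y_0$, which is $\frac12\log\det(I_d+B^\tp B)$. Now expand the determinant of
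\[
A=\begin{pmatrix}M&N\end{pmatrix}\begin{pmatrix}I_d\\B\end{pmatrix}
\]
by the Cauchy--Binet formula. The squared maximal minors of the first factor sum to $\det(MM^\tp+N^2)=1$, and those of the second sum to $\det(I_d+B^\tp B)$. The term $\det M\det I_d$ vanishes. Applying the Cauchy--Schwarz inequality to the other terms gives $(\det A)^2\le\det(I_d+B^\tp B)-1$. Hence $\mathcal I(C;\theta)\ge R_\star(\theta)$.

For the upper bound, fix any $\Sigma\succ0$ and let $\sigma=\sigma_{\min}(S_\theta^{-1/2}\theta S_\theta^{1/2})$. In coordinates where $S_\theta=I_n$ we have $\|\theta\|<1$, and there are unit vectors $u,v$ with $\theta v=\sigma u$ and $\theta^\tp u=\sigma v$. The pair $C=(I_n,\theta-\sigma uv^\tp)\in\mathcal C$ has $\det\Gamma=0$, $\Sigma_Cu=u$ and $V=\Sigma_C+\sigma^2uu^\tp$. Thus $\mathcal I(C;\theta)=\frac12\log(1+\sigma^2)$.

It remains to choose $\Sigma$. By the rational canonical form we may assume that $\theta=\diag(A,A')$, where $A$ now has characteristic polynomial $m_\theta$ and a cyclic vector $b$, and $A'$ may be absent. Take $\Sigma=\diag(bb^\tp+\varepsilon I,I)$. Then $S_\theta$ is block diagonal, and as $\varepsilon\downarrow0$ its first block tends to $S_0=\sum_{k\ge0}A^kbb^\tp(A^k)^\tp\succ0$. For $A_0=S_0^{-1/2}AS_0^{1/2}$, the matrix $I-A_0A_0^\tp$ is positive semidefinite of rank one. So all singular values of $A_0$ but the smallest equal $1$, and the smallest is $|\det A|=|m_\theta(0)|$. Therefore $\limsup_{\varepsilon\downarrow0}\sigma\le|m_\theta(0)|$.
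\end{proof}

\subsection{A Gaussian comparison for trajectories}\label{sec:comp}
The next lemma replaces an arbitrary random trajectory by a stationary Gaussian one. Time indices in the lemma are taken modulo $T+1$.

\begin{lemma}[Stationary Gaussian comparison]\label{lem:comp}
Let $T\ge2$ and let $U=(U_0,\dots,U_T)$ have a bounded density with bounded support. For every $\varepsilon>0$ and every finite set of matrices $\vartheta\in\R^{n\times n}$ there is a nondegenerate centered Gaussian vector $G=(G_0,\dots,G_T)$, with law invariant under cyclic shifts, such that $h(G)\ge h(U)-\varepsilon$ and, for each $\vartheta$ in the set,
\begin{align}
h(G_1-\vartheta G_0)&\le\frac1{T+1}\sum_{t=0}^Th(U_t-\vartheta U_{t-1})+\varepsilon,\label{eq:comp-h}\\
\Cov(G_1-\vartheta G_0)&\preceq\frac1{T+1}\sum_{t=0}^T\Cov(U_t-\vartheta U_{t-1})+\varepsilon I_n.\label{eq:comp-c}
\end{align}
\end{lemma}

\begin{proof}
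Let $(\Pi u)_t=u_{t+1}$ be the cyclic shift, put $\overline M=\frac1{T+1}\sum_t\Pi^tM\Pi^{-t}$, and let $W=\overline{\Cov(U)}$. For $Q=\overline Q\succ0$, let $X_Q=U+Z_Q$ with $Z_Q\sim\mathcal N(0,Q)$ independent of $U$. Write $\mathcal J(\cdot)$ for the Fisher information matrix and $\mathcal J_Q=\mathcal J(X_Q)$, which is continuous in $Q$. We use three standard facts (see, e.g.,~\cite{DCT,CC}).
\begin{enumerate}[(a)]
\item The Cram\'er--Rao and convolution bounds: $(\Cov(U)+Q)^{-1}\preceq\mathcal J_Q\preceq Q^{-1}$.
\item De Bruijn's identity: $\frac{d}{ds}h(X_{Q_s})=\frac12\tr(\mathcal J_{Q_s}\dot Q_s)$, and likewise for surjective linear images of $X_{Q_s}$.
\item If $BA=I$, then $\mathcal J(BX_Q)\preceq A^\tp\mathcal J_QA$. Indeed, the score of $BX_Q$ is a conditional expectation of $A^\tp$ times the score of $X_Q$.
\end{enumerate}
Averaging (a) over shifts and using the matrix convexity of inversion gives $Q\preceq(\overline{\mathcal J_Q})^{-1}\preceq W+Q$. Consider, among shift-invariant positive definite matrices, the equation
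\[
\dot Q_s=(\overline{\mathcal J_{Q_s}})^{-1},\qquad Q_0=\eta I,\quad\eta>0.
\]
Along a solution, $e^{-s}Q_s$ is nondecreasing and $e^{-s}(W+Q_s)$ is nonincreasing. Hence
\begin{equation}\label{eq:Q}
\eta e^sI\preceq Q_s\preceq e^s(W+\eta I),
\end{equation}
and by Peano's theorem a solution exists for all $s\ge0$. Since $\dot Q_s$ is shift invariant, (b) gives
\begin{equation}\label{eq:full}
\tfrac{d}{ds}h(X_{Q_s})=\tfrac12\tr(\overline{\mathcal J_{Q_s}}\dot Q_s)=\tfrac12n(T+1).
\end{equation}

Fix $\vartheta$ and let $B_tu=u_t-\vartheta u_{t-1}$, so that $B_t=B_0\Pi^t$. The matrix $H=B_t\dot Q_sB_t^\tp\succ0$ does not depend on $t$, and $A_t=\Pi^{-t}\dot Q_sB_0^\tp H^{-1}$ satisfies $B_tA_t=I_n$. By (c),
\[
\frac1{T+1}\sum_t\mathcal J(B_tX_{Q_s})\preceq A_0^\tp\,\overline{\mathcal J_{Q_s}}\,A_0=H^{-1}.
\]
By (b), it follows that
\begin{equation}\label{eq:marg}
\frac{d}{ds}\,\frac1{T+1}\sum_th(B_tX_{Q_s})\le\frac n2.
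\end{equation}

Set $G=e^{-s/2}Z_{Q_s}$. As $h(B_tZ_{Q_s})\le h(B_tX_{Q_s})$, integrating~\eqref{eq:marg} yields $h(B_1G)\le\frac1{T+1}\sum_th(B_tX_{\eta I})$ for every $s$. Entropy is upper semicontinuous under weak convergence with convergent second moments, so~\eqref{eq:comp-h} holds for small $\eta$. So does~\eqref{eq:comp-c}, by the upper bound in~\eqref{eq:Q}.

Fix such an $\eta$. By~\eqref{eq:full} and the maximum entropy property of Gaussians,
\[
h(U)\le h(X_{Q_s})-\tfrac12n(T+1)s\le h(G)+\tfrac12\log\det\big(I+Q_s^{-1}\Cov(U)\big).
\]
By the lower bound in~\eqref{eq:Q}, the last term is at most $\varepsilon$ for large $s$.
\end{proof}

\section{Main results}
We can now show that the worst Gaussian rate is attainable under every noise law allowed by Assumption~\ref{ass}.

\begin{theorem}[Optimal probability of misclassification]\label{thm}
The classifier $\{\Psi_T\}$ of Definition~\ref{def:cl} below has the following properties.
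\begin{enumerate}[(i)]
\item Under Assumption~\ref{ass},
\[
\limsup_{T\to\infty}\frac1T\log\PP\big(\Psi_T\ne\ori(\theta)\big)\le-\tfrac12\log\big(1+m_\theta(0)^2\big).
\]
\item If in addition $f=\varphi_\Sigma$, then this $\limsup$ is at most $-R(\theta,\Sigma)$.
\end{enumerate}
Neither bound can be improved, in the following sense.
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item For every consistent classifier $\{\Phi_T\}$ and every stationary Gaussian system $(\theta,\Sigma)$ with $\theta\in\Theta_\times$,
\[
\liminf_{T\to\infty}\frac1T\log\PP\big(\Phi_T\ne\ori(\theta)\big)\ge-R(\theta,\Sigma),
\]
and $\inf_{\Sigma\succ0}R(\theta,\Sigma)=\frac12\log(1+m_\theta(0)^2)$.
\end{enumerate}
\end{theorem}

Thus, for each $\theta$, the best worst-case rate of a consistent classifier is $R_\star(\theta)$. This is so whether the noise ranges over the Gaussian laws, the laws of~\cite{JSK}, or all laws in Assumption~\ref{ass}.

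\subsection{The classifier}
Choose integers $J=J_T\ge1$ with $J\to\infty$ and $4^J=o(\log T)$. The \emph{scales} are $K_j=\exp(2^j)$ for $J<j\le2J$. Below, $K$ denotes any one of them, so $K\to\infty$ and $K=T^{o(1)}$. All asymptotic estimates are uniform over the scales, and in the proofs $T$ is large.

A \emph{candidate} at scale $K$ is a pair $(\vartheta,\psi)$, where $\vartheta\in\Theta_\times$, $\|\vartheta\|\le K$, and $\psi:\R^n\to\R$ is of one of two types.
\begin{itemize}
\item[(N)] $\psi=R_\star(\vartheta)+\log(g+K^{-5n})$, where $g$ is a $K^{n+2}$-Lipschitz probability density that vanishes outside the ball of radius $2K$.
\item[(G)] $\psi=\min\{R(\vartheta,\Sigma),K\}+\log\varphi_\Sigma$, where $K^{-1}I_n\preceq\Sigma\preceq KI_n$.
\end{itemize}
For large $T$, both types satisfy $\psi\le2K$. Define the score of a candidate, and the best score of each orientation, by
\[
\ell(x;\vartheta,\psi)=\sum_{t=1}^T\psi(x_t-\vartheta x_{t-1}),\qquad
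\Lambda_K^\pm(x)=\sup_{(\vartheta,\psi):\,\vartheta\in\Theta_\pm}\ell(x;\vartheta,\psi).
\]
The functions $\Lambda_K^\pm$ are lower semicontinuous, hence Borel. The \emph{vote} $v_K(x)$ is $+1$ if $\Lambda_K^+(x)\ge\Lambda_K^-(x)$ and $-1$ otherwise.

\begin{definition}[Classifier]\label{def:cl}
Fix a Lipschitz probability density $\kappa$ on $\R^n$ that vanishes outside the unit ball. Let $\xi=(\xi_0,\dots,\xi_T)$ be i.i.d.\ with density $\kappa$ and independent of the system. Set $\Psi_T(x)=+1$ if
\[
\sum_{J<j\le2J}\E_\xi\big[v_{K_j}(x+\xi/K_j)\big]\ge0,
\]
and $\Psi_T(x)=-1$ otherwise.
\end{definition}

Averaging over $\xi$ removes the need for any smoothness of $f$. The majority over scales deals with heavy tails.

\subsection{Proof of Theorem~\ref{thm}}
The main step is to show that few trajectories score well under both orientations. Let
\[
\mathcal B=\Big\{u\in(\R^n)^{T+1}:\sum_{t=0}^T\|u_t\|^2\le K^4T\Big\}.
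\]

\begin{lemma}[Overlap of the two classes]\label{lem:overlap}
Uniformly in $y\in(\R^n)^{T+1}$,
\[
\int_{\mathcal B}\exp\big(\min\{\Lambda_K^+(y+u),\Lambda_K^-(y+u)\}\big)\,du\le e^{o(T)}.
\]
\end{lemma}

\begin{proof}
The volume of $\mathcal B$ is $e^{O(T\log K)}$. The points where the minimum is below $-KT$ thus contribute at most $1$ and can be ignored. Put $d_t(\vartheta)=y_t-\vartheta y_{t-1}$. The residuals of $y+u$ are $d_t(\vartheta)+u_t-\vartheta u_{t-1}$, and $\|u_t-\vartheta u_{t-1}\|\le2K^3\sqrt T\le T$ on $\mathcal B$.

\emph{Step 1: reduction to $e^{o(T)}$ candidates.}
Compare each entry of $\vartheta$, and each coordinate of $d_1(\vartheta),\dots,d_T(\vartheta)$, with each threshold $kT^{-5}$, where $k$ is an integer and $|k|\le2T^6$. These are $T^{O(1)}$ affine comparisons in the fixed dimension $n^2$. An arrangement of $m$ hyperplanes in $\R^{n^2}$ has $O(m^{n^2})$ faces, so there are $T^{O(1)}$ possible outcomes, whatever $y$ is. If $\vartheta$ and $\vartheta'$ have the same outcome, then for each $t$ and each $u\in\mathcal B$,
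\begin{equation}\label{eq:alt}
\text{their residuals differ by at most $T^{-4}$, or both have norm greater than $T$.}
\end{equation}
Indeed, the first case applies if all coordinates of $d_t(\vartheta)$ lie in $[-2T,2T]$, and the second applies otherwise.

Next, group the functions $\psi$ of each type so that members of a group differ by at most $1/K$ on the ball of radius $2T$. For type (N), round $R_\star(\vartheta)$, and the values of $g$ on a grid of mesh $K^{-c}$, to precision $K^{-c}$ with $c$ large. This gives $\exp(K^{O(1)})$ groups. These functions are constant outside the ball of radius $2K$, so the bound $1/K$ holds on all of $\R^n$. For type (G), round $\psi(0)$ and $\Sigma^{-1}$ to precision $T^{-3}$, which gives $T^{O(1)}$ groups.

Classify candidates by orientation, outcome and group, and pick one representative from each nonempty class. There are $e^{o(T)}$ representatives. Suppose that $u\in\mathcal B$ and $\ell(y+u;\vartheta,\psi)\ge-2KT$. We claim that the representative $(\vartheta',\psi')$ of this candidate satisfies
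\begin{equation}\label{eq:rep}
\ell(y+u;\vartheta,\psi)\le\ell(y+u;\vartheta',\psi')+T/K+1.
\end{equation}
For type (N) this follows from~\eqref{eq:alt}, since $\psi'$ is $T^2$-Lipschitz and constant outside the ball of radius $2K$. For type (G), the bound $\psi(e)\le2K-\|e\|^2/(2K)$ forces every residual of $\vartheta$ to have squared norm at most $8K^2T<T^2$. So the first case of~\eqref{eq:alt} always applies, and $\psi'$ is $T^2$-Lipschitz on the ball of radius $2T$. This proves~\eqref{eq:rep}.

Finally, split $\mathcal B$ into $T^{O(1)}$ Borel pieces, on each of which $u_0$ and $u_T$ range over sets of diameter at most $1$. By~\eqref{eq:rep}, it suffices to prove that
\[
Z=\int_{\mathcal B'}\exp\big(\min_\pm\ell(y+u;\vartheta^\pm,\psi^\pm)\big)\,du\le e^{o(T)},
\]
uniformly over $y$, pieces $\mathcal B'$ and candidates $(\vartheta^\pm,\psi^\pm)$ with $\vartheta^\pm\in\Theta_\pm$.

\emph{Step 2: one pair of candidates.}
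We may assume that $Z\ge1$. Let $U$ have density on $\mathcal B'$ equal to the integrand divided by $Z$. Then
\begin{equation}\label{eq:Z}
\log Z=h(U)+\E\min_\pm\ell(y+U;\vartheta^\pm,\psi^\pm),
\end{equation}
and in particular $h(U)\ge-2KT$. Apply Lemma~\ref{lem:comp} with $\varepsilon=T^{-2}$ and the matrices $0,\vartheta^+,\vartheta^-$. By shift invariance, the covariance of $(G_0,G_1)$ defines a pair $C=(S,\Gamma)\in\mathcal C$. The two candidates have opposite orientations, so one of them, say $(\vartheta,\psi)$, satisfies $\det\Gamma\det\vartheta\le0$. We show that
\begin{equation}\label{eq:key}
\E\,\ell(y+U;\vartheta,\psi)\le-(T+1)\,h(G_1|G_0)+o(T).
\end{equation}
Write $e_t=U_t-\vartheta U_{t-1}$ for $t\ge1$ and $e_0=U_0-\vartheta U_T$. By the choice of $\mathcal B'$ we have $\tr\Cov(e_0)\le4K^2$, and hence $h(e_0)\le c\log K$.

Suppose that $\psi$ is of type (N). The function
\[
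q_t(e)=\big(g(e+d_t(\vartheta))+K^{-5n}\big)\exp(-\|e\|^2/K^8)
\]
has integral at most $1+\pi^{n/2}K^{-n}$. Gibbs' inequality therefore gives $\E\log q_t(e_t)\le-h(e_t)+o(1)$. We sum over $t\ge1$ and use $\sum_{t\ge1}\|e_t\|^2\le4K^6T$, then~\eqref{eq:comp-h} and the bound on $h(e_0)$, to obtain
\[
\E\,\ell\le TR_\star(\vartheta)-\sum_{t=1}^Th(e_t)+o(T)\le(T+1)\big(R_\star(\vartheta)-h(G_1-\vartheta G_0)\big)+o(T).
\]
This implies~\eqref{eq:key}, because $R_\star(\vartheta)\le\mathcal I(C;\vartheta)$ by Lemma~\ref{lem:rate}.

Suppose that $\psi$ is of type (G). For $t\ge1$,
\[
\E\log\varphi_\Sigma(e_t+d_t(\vartheta))\le-\tfrac12\log\det(2\pi\Sigma)-\tfrac12\tr\big(\Sigma^{-1}\Cov(e_t)\big).
\]
For $t=0$ the right side is $O(K^3)$ in absolute value. Summing and using~\eqref{eq:comp-c} gives
\[
\E\,\ell\le(T+1)\big(R(\vartheta,\Sigma)+\E\log\varphi_\Sigma(G_1-\vartheta G_0)\big)+o(T).
\]
This implies~\eqref{eq:key}, because $R(\vartheta,\Sigma)\le D(C;\vartheta,\Sigma)$.

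To conclude, the chain rule and shift invariance give $h(U)-\varepsilon\le h(G)\le h(G_0)+Th(G_1|G_0)$. Moreover, $h(G_0)\le c\log K$ by~\eqref{eq:comp-c} for the zero matrix. Combining this with~\eqref{eq:Z} and~\eqref{eq:key}, we find
\[
\log Z\le h(U)-\tfrac{T+1}Th(U)+o(T)\le2K+o(T)=o(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Part (i), one scale.}
Let $L=\{1\le t\le T:\|w_t\|>K\}$, and let $\mathcal H$ be the $\sigma$-algebra generated by $x_0$, $L$ and $(w_t)_{t\in L}$. Given $\mathcal H$, the other disturbances are i.i.d.\ with density $f_K$, the normalized restriction of $f$ to the ball of radius $K$. Define
\[
y_0=x_0,\qquad y_t=\theta y_{t-1}+w_t\mathbf 1_{\{t\in L\}},\qquad U=x-y+\xi/K.
\]
Then $y$ is $\mathcal H$-measurable, and the vote is evaluated at $y+U$. Also $\|U_t\|\le K\sum_{k\ge0}\|\theta^k\|+1$, so $U\in\mathcal B$.

Put $\kappa_K(e)=K^n\kappa(Ke)$. For $q\in L^1(\R^n)$ let
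\[
(\mathcal M_Kq)(e)=\max_{\|v\|\le\|\theta\|/K}(|q|*\kappa_K)(e+v),
\]
and set $F=\mathcal M_Kf_K$. For $t\ge1$ with $t\notin L$,
\[
U_t-\theta U_{t-1}=w_t+\xi_t/K-\theta\xi_{t-1}/K.
\]
Given $\mathcal H$ and $(w_i,\xi_i)_{i<t}$, the density of $U_t$ is therefore at most $F(\cdot-\theta U_{t-1})$. For $t\in L\cup\{0\}$ it is at most $\|\kappa\|_\infty K^n$. Hence the density $p$ of $U$ given $\mathcal H$ satisfies
\begin{equation}\label{eq:p}
p(u)\le(\|\kappa\|_\infty K^n)^{|L|+1}\prod_{t\in\{1,\dots,T\}\setminus L}F(u_t-\theta u_{t-1})\quad\text{a.e.}
\end{equation}

We have $1\le\int F\le1+o(1)$. To see the upper bound, note that $(\mathcal M_Kq)(e)$ is at most $\|\kappa\|_\infty K^n$ times the integral of $|q|$ over the ball of radius $(1+\|\theta\|)/K$ about $e$. So the sublinear maps $\mathcal M_K$ are uniformly bounded on $L^1$. For continuous $q$ with compact support, $\|\mathcal M_Kq\|_1\to\|q\|_1$. Such $q$ are dense in $L^1$ and $f_K\to f$ in $L^1$, which gives the bound.

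The density $g=F/\int F$ vanishes outside the ball of radius $2K$, and its Lipschitz constant is at most $\operatorname{Lip}(\kappa)K^{n+1}\le K^{n+2}$. Together with $\theta$ it defines a candidate of type (N). Since $y_t=\theta y_{t-1}$ for $t\notin L$, the score of this candidate at $y+u$ is at least
\[
TR_\star(\theta)+\sum_{t\in\{1,\dots,T\}\setminus L}\log g(u_t-\theta u_{t-1})-5n|L|\log K.
\]
Thus~\eqref{eq:p} yields
\[
\log p(u)\le\Lambda_K^{\ori(\theta)}(y+u)-TR_\star(\theta)+c|L|\log K+o(T),
\]
where the $o(T)$ term is deterministic. When the vote is wrong, $\Lambda_K^{\ori(\theta)}=\min\{\Lambda_K^+,\Lambda_K^-\}$. Lemma~\ref{lem:overlap} then gives
\begin{equation}\label{eq:one}
\PP\big(v_K(x+\xi/K)\ne\ori(\theta)\,\big|\,\mathcal H\big)\le\exp\big(-TR_\star(\theta)+c|L|\log K+o(T)\big).
\end{equation}

\emph{Part (i), all scales.}
Let $L_j$ be the set $L$ at scale $K_j$, and call $j$ \emph{good} if $|L_j|\log K_j\le8T/\sqrt J$. Let $\mathcal E$ be the event $\sum_{t=1}^T\log^+\|w_t\|\le\sqrt J\,T$. By Markov's inequality,
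\[
\PP(\mathcal E^c)\le e^{-\alpha\sqrt JT}\big(1+\E\|w_1\|^\alpha\big)^T,
\]
so $\frac1T\log\PP(\mathcal E^c)\to-\infty$. On $\mathcal E$,
\[
\sum_j|L_j|\log K_j=\sum_{t=1}^T\sum_j2^j\mathbf 1_{\{2^j<\log\|w_t\|\}}\le2\sum_{t=1}^T\log^+\|w_t\|\le2\sqrt J\,T,
\]
so at most $J/4$ scales are not good.

Let $\pi_j(x)$ be the probability over $\xi$ that the vote at scale $K_j$ is wrong. If $\Psi_T$ is wrong, then $\sum_j\pi_j\ge J/2$. If $\mathcal E$ also holds, then $\sum_{j\text{ good}}\pi_j\ge J/4$. Goodness of $j$ is determined by $L_j$, so Markov's inequality and~\eqref{eq:one} give
\[
\PP\big(\Psi_T\ne\ori(\theta)\big)\le\PP(\mathcal E^c)+\frac4J\sum_j\E\big[\pi_j\mathbf 1_{\{j\text{ good}\}}\big]\le e^{-TR_\star(\theta)+o(T)}.
\]

\emph{Part (ii).}
Repeat the one-scale construction without truncation, that is, with $L=\emptyset$, $\mathcal H=\sigma(x_0)$ and $F=\mathcal M_K\varphi_\Sigma$. Then~\eqref{eq:p} still holds. Young's convolution inequality gives $\sum_t\|U_t\|^2\le c\sum_t\|w_t\|^2+cT$, so a Chernoff bound yields $\PP(U\notin\mathcal B)\le e^{-cK^4T}$ with $c>0$.

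With $|e|^2=e^\tp\Sigma^{-1}e$ we have $|e+v|^2\ge|e|^2/(1+1/K)-K|v|^2$. Using this for $\|v\|\le(1+\|\theta\|)/K$ gives $F\le e^{c/K}\varphi_{\Sigma'}$, where $\Sigma'=(1+1/K)\Sigma$. The pair $(\theta,\Sigma')$ defines a candidate of type (G), and $R(\theta,\Sigma')=R(\theta,\Sigma)\le K$. Therefore
\[
\log p(u)\le\Lambda_K^{\ori(\theta)}(y+u)-TR(\theta,\Sigma)+o(T).
\]
By Lemma~\ref{lem:overlap}, $\E\pi_j\le e^{-TR(\theta,\Sigma)+o(T)}$ for all $j$. The claim follows from $\PP(\Psi_T\ne\ori(\theta))\le\frac2J\sum_j\E\pi_j$.

\emph{Part (iii).}
Take $C\in\mathcal C$ with $\det\Gamma\det\theta<0$, and let $\PP'$ be the law of the stationary Gaussian system $(\theta_C,\Sigma_C)$. Then $\theta_C\in\Theta_\times$ and $\ori(\theta_C)=-\ori(\theta)$. By consistency, the event $\mathcal A_T=\{\Phi_T\ne\ori(\theta)\}$ satisfies $\PP'(\mathcal A_T)\to1$. The relative entropy of $\PP'$ with respect to $\PP$ on $(x_0,\dots,x_T)$ is $TD(C;\theta,\Sigma)+O(1)$. By data processing,
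\[
\PP'(\mathcal A_T)\log\frac1{\PP(\mathcal A_T)}\le TD(C;\theta,\Sigma)+O(1).
\]
Divide by $T$, let $T\to\infty$, take the infimum over $C$ and apply Lemma~\ref{lem:rate}.
\end{proof}

\subsection{Implications of Theorem~\ref{thm}}
\textit{1) A stable estimator in the correct class.}
Let $\widetilde\theta_T=\mathcal P(\widehat\theta_T)$ if $\widehat\theta_T$ exists and is invertible with orientation $\Psi_T$. Otherwise let $\widetilde\theta_T=\frac12\diag(\Psi_T,1,\dots,1)$. This estimator is always stable. By Lemma~\ref{lem:topo} and Theorem~\ref{thm}, under Assumption~\ref{ass} alone,
\[
\limsup_{T\to\infty}\frac1T\log\PP\big(\widetilde\theta_T\not\sim\theta\big)\le-R_\star(\theta)<0.
\]
In particular, $\widetilde\theta_T$ satisfies~\eqref{eq:old} with $-\infty$ in place of $-r$.

\medskip
\textit{2) The size of the Gaussian rate.}
By Theorem~\ref{thm}(iii) and the next result, no consistent classifier attains the rate $r$ at speed $T$, for any stationary Gaussian system.

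\begin{proposition}[Bounds on the Gaussian rate]\label{prop:bounds}
Let $\theta\in\Theta_\times$, $\Sigma\succ0$ and $\theta^\circ=\Sigma^{-1/2}\theta\Sigma^{1/2}$, and let $r$ be as in~\eqref{eq:old}. Then
\[
\tfrac12\log\big(1+\sigma_{\min}(\theta^\circ)^2\big)\le R(\theta,\Sigma)\le\tfrac n2\log(1+2r/n)<r.
\]
\end{proposition}

\begin{proof}
Put $\chi(s)=s-1-\log s$, which is convex and nonnegative. For the lower bound, use coordinates with $\Sigma=I_n$, so that $\theta=\theta^\circ$. Let $\det\Gamma=0$, take a unit vector $v$ with $\theta_Cv=0$, and set $s=1/(v^\tp\Sigma_C^{-1}v)$. Then $S\succeq\Sigma_C\succeq svv^\tp$, and $s$ lies between the extreme eigenvalues of $\Sigma_C$. By~\eqref{eq:D},
\[
2D=\tr\big((\theta_C-\theta)S(\theta_C-\theta)^\tp\big)+\sum_i\chi(\lambda_i(\Sigma_C))\ge s\|\theta v\|^2+\chi(s)\ge\log(1+\|\theta v\|^2).
\]
Lemma~\ref{lem:rate}(i) now gives the lower bound.

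For the upper bound, use coordinates with $S_\theta=I_n$, and let $\sigma,u,v$ be as in the proof of Lemma~\ref{lem:rate}. Then $\Sigma=I_n-\theta\theta^\tp$ and $2r=\sigma^2/(1-\sigma^2)=\sigma^2u^\tp\Sigma^{-1}u$. Let $C$ describe the system with the singular matrix $\theta'=\theta-\sigma uv^\tp$ and noise covariance $s\Sigma$. Since $\theta'\theta'^\tp+\Sigma\preceq I_n$, its state covariance is at most $sI_n$. Hence $2D\le n\chi(s)+2rs$. Take $s=n/(n+2r)$.
\end{proof}

\textit{3) Least squares has no distribution-free rate.}
The change of estimator is necessary, because a short burst of noise can reverse the orientation of $\widehat\theta_T$.

\begin{proposition}[Failure of least squares]\label{prop:ls}
Let $\theta\in\Theta_\times$, let the trajectory be stationary, and put $p_T=\PP(\det\widehat\theta_T\det\theta<0)$.
\begin{enumerate}[(i)]
\item If $f$ is a multivariate Student density with more than two degrees of freedom, then $p_T\ge T^{-c}$ for large $T$.
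\item If $f=(1-\eta)\varphi_{I_n}+\eta\varphi_{I_n/\eta}$ with $\eta\in(0,1)$, then $\liminf_T\frac1T\log p_T\ge-c\eta$, where $c$ depends only on $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose signs $s_1,\dots,s_n$ with product $-\ori(\theta)$, and let $b_1,\dots,b_n$ be the standard basis. Define a path $z$ by $z_{3i-2}=b_i$ and $z_{3i-1}=s_ib_i$ for $1\le i\le n$, and $z_t=0$ otherwise. Then $\sum_tz_tz_{t-1}^\tp=\diag(s_i)$, and $\omega_t=z_t-\theta z_{t-1}$ vanishes for $t>3n$. For $a>0$, let $\mathcal A$ be the event that $\|w_t-a\sqrt T\omega_t\|\le1$ for all $t\le3n$.

The path $x'=x-a\sqrt Tz$ solves~\eqref{eq:sys} with disturbances $w_t-a\sqrt T\omega_t$. By stability, $\E[\|x'_t\|^2\mid\mathcal A]\le c_0$, where $c_0$ depends only on $\theta$ and an upper bound for $\E\|w_1\|^2$. With conditional probability at least $1/2$ we thus have $\sum_{t=0}^T\|x_t'\|^2\le4c_0T$, and then
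\[
\Big\|\frac1{a^2T}\sum_{t=1}^Tx_tx_{t-1}^\tp-\diag(s_i)\Big\|\le\frac{4\sqrt{2nc_0}}a+\frac{4c_0}{a^2}.
\]
Fix $a$ so that the right side is below $1$. Then $\ori(\widehat\theta_T)=-\ori(\theta)$ on this event, so $p_T\ge\PP(\mathcal A)/2$. In case (i), $\PP(\mathcal A)\ge T^{-c}$. In case (ii), $\E\|w_1\|^2\le2n$, so $a$ does not depend on $\eta$, and $f\ge\eta\varphi_{I_n/\eta}$ gives $\PP(\mathcal A)\ge e^{-c\eta T-o(T)}$.
\end{proof}

The densities in (ii) satisfy all assumptions of~\cite{JSK}, and their covariances lie between $I_n$ and $2I_n$. Since $\mathcal P$ preserves orientation, both conclusions apply to $\mathcal P(\widehat\theta_T)$ as well.

\medskip
\textit{4) Scope.}
Some non-degeneracy of the noise is needed. If $x_0=0$ and the noise has an atom of mass $1-\eta$ at the origin, then the zero trajectory has probability $(1-\eta)^T$ under every $\theta$, which rules out a noise-independent rate.

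Like~\eqref{eq:old}, Theorem~\ref{thm} is asymptotic, and the $o(T)$ term in~\eqref{eq:Rstar} depends on $\theta$ and $f$. We claim optimality in the worst case over noise laws and at each Gaussian law, but not at each non-Gaussian law. Evaluating $\Psi_T$ requires nonconvex optimization, and we do not give an efficient algorithm.

\section{Numerical example}
We evaluate the optimal rate for the two systems simulated in~\cite[\S\,IV]{JSK}, namely
\[
\theta_1=\begin{pmatrix}Y&0\\0&Y\end{pmatrix},\qquad\theta_2=\begin{pmatrix}Y&I_2\\0&Y\end{pmatrix},\qquad Y=\begin{pmatrix}-0.1&1\\0.1&0.05\end{pmatrix}.
\]
The eigenvalues of $Y$ are $0.3$ and $-0.35$. The two systems have the same spectrum and the same topological class. However, $m_{\theta_1}(z)=(z-0.3)(z+0.35)$, whereas $m_{\theta_2}=m_{\theta_1}^2$. Therefore
\[
R_\star(\theta_1)=\tfrac12\log(1+0.105^2)\approx5.48\cdot10^{-3},\qquad R_\star(\theta_2)=\tfrac12\log(1+0.105^4)\approx6.08\cdot10^{-5}.
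\]
It was observed in~\cite{JSK} that the interconnection makes identification by least squares harder. Theorem~\ref{thm} shows that, in the worst case over the noise, it lowers the best rate of any consistent method by a factor of about $90$. The classifier $\Psi_T$ achieves at least these two rates even under Cauchy noise.

\end{document}
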